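# Almost Sure Convergence of Online Body Schema Learning, with Recentring, for Non-Planar Chains of Any Length

Claude

*Autonomous unpublished manuscript*

We study the gradient rule of Hersch, Sauser and Billard, by which a robot learns its joint axes and links from the positions of its end-effector. Their convergence theorem concerns one joint, with a symmetric angle distribution obeying a variance bound. We treat any number of joints whose axes are not all parallel, and any posture density. We assume exact measurements, independent samples, and a tracked point that lies off the last axis and whose offset is learned. For a small constant step and any initial guess, the rule almost surely converges exponentially to the true schema, unless the link estimates leave a prescribed ball for good. A recentring of the joints, which changes no prediction and acts finitely often, removes this alternative. Chains with parallel axes, including a single joint, are covered once the error signal receives an arbitrarily small relative perturbation. Convergence holds although the mean error can have spurious local minima. We also correct the original single joint statement.

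## 1. Introduction

A robot that watches its own hand can use what it sees to maintain a model of its geometry. Hersch, Sauser and Billard [8] proposed a very simple mechanism for this: after each observation, every link and every axis takes one gradient step on the squared prediction error. They applied it to a simulated humanoid with 24 degrees of freedom and to a real robot holding a tool.

The theory of this rule is much more limited than its use. Theorem 1 of [8] asserts convergence for one joint, provided that the angle has a symmetric density with $\mathrm{var}(\cos\theta)\le 2\,\mathrm{var}(\sin\theta)$. For several joints, the authors state that convergence cannot be proven, and rely on simulations.

In this paper we prove a convergence theorem for any number of joints. It requires no symmetry, no variance bound and no independence between joints, and it concerns the actual random iterates. The measurements must be exact, the step small, and the tracked point off the last axis. If the axes are not all parallel, the unmodified rule can fail only by permanently leaving a prescribed bounded region, and an occasional recentring rules this out. If they are all parallel, we add a small perturbation.

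The paper is organized as follows. Section 2 reviews earlier work. Section 3 describes the model and states the results, first for one joint and then for several. Section 4 discusses their scope, and Section 5 concludes. The proofs are in the appendices.

## 2. Related work

Body schema learning has also been approached with Bayesian networks over observed body parts [16] and with recursive least squares [13]. The latter is faster than the gradient rule in experiments, but its authors report a dependence on the initial guess. In classical calibration, an axis can be found by moving one joint at a time and fitting the circle traced by the end-effector [9]. Joint-by-joint identification remains in use in recent self-models [4]. Globally optimal batch methods exist for hand-eye calibration [7]. None of these works gives a global guarantee for the online gradient rule.

For general stochastic gradient descent, convergence with positive probability near a manifold of minimizers is well understood [1, 6, 12]. Wojtowytsch [17] obtains almost sure global convergence with a constant step. He assumes noise that vanishes at the minimizers, but is spread widely enough elsewhere to jump close to them. Azizian *et al.* [2] estimate the time needed to reach a global minimum by large deviations.

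We borrow from [17] the scheme of reaching a neighbourhood of the solutions and then being captured. The reduction of a Markov chain to a control problem is classical [14, Ch. 7], and our use of single joint motions comes from circle fitting [9]. What is new is the solution of the control problem. For non-planar chains we assume nothing about the gradient noise. We show that the observations themselves, presented in a suitable order, steer every estimate to the truth.

## 3. A model of adaptive body schema

### 3.1. *Kinematic chains*

A chain with $n$ revolute joints is described by unit axes $a_1,\dots,a_n$ and links $l_1,\dots,l_{n+1}$. We collect them in
$$p\in P=(S^2)^n\times(\mathbb R^3)^{n+1},$$
give $P$ the metric of the ambient Euclidean space, and write $|l|^2=\sum_i|l_i|^2$. In the posture $\theta=(\theta_1,\dots,\theta_n)$, the end-effector is at
$$T_p(\theta)=l_1+R_{a_1}^{\theta_1}\big(l_2+R_{a_2}^{\theta_2}(\cdots(l_n+R_{a_n}^{\theta_n}l_{n+1})\cdots)\big),\tag{1}$$
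where $R_a^\theta v=\cos\theta\,v+\sin\theta\,a\times v+(1-\cos\theta)(a\cdot v)a$.

The offset $l_{n+1}$ of the tracked point is learned like any other link. This is the model of [8] with $n+1$ segments and $v=0$, as in the tool experiment there. The last rotation of that model then has no effect.

Stars denote the true chain. We define
$$E^\theta(p)=\tfrac12|T_p(\theta)-T^*(\theta)|^2,\qquad E(p)=\int E^\theta(p)\,d\mu(\theta),$$
where $\mu$ is the distribution of postures.

### 3.2. *Multi-segment adaptation*

At each step, a posture $\theta$ is drawn from $\mu$, independently of the past, and the error $e=T^*(\theta)-T_p(\theta)$ is measured. Put $\tilde e=e+\sigma|e|\xi$, where $\sigma\ge0$ is fixed and $\xi$ is an independent uniform point of the unit ball of $\mathbb R^3$. The update is
$$\Delta l_i=\epsilon\Big(\frac{\partial T_p(\theta)}{\partial l_i}\Big)^{T}\tilde e,\qquad \Delta a_i=\epsilon\Big(\frac{\partial T_p(\theta)}{\partial a_i}\Big)^{T}\tilde e.\tag{2}$$
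The axes are then normalized, and an axis that would become zero is left unchanged. For $\sigma=0$ this is exactly the rule of [8]. We write $p_m$ for the estimate after $m$ steps.

### 3.3. *Subjective body schema and recentring*

Sliding the joint centres along their axes,
$$l_i\mapsto l_i+\lambda_ia_i-\lambda_{i-1}a_{i-1}\qquad(\lambda_0=\lambda_{n+1}=0),\tag{3}$$
does not change $T_p$. In the terminology of [8], it preserves the subjective body schema. We call an estimate *correct* if it is obtained from $p^*$ by (3), and denote the set of correct estimates by $Z$. A correct estimate has the true axes and predicts every posture exactly.

To *recentre* an estimate is to apply the slide (3) that minimizes $|l|$. This is a tridiagonal least squares problem, solved in $O(n)$ operations. The *rule with recentring* uses two thresholds $\rho_1<\rho_2$. Once $|l|>\rho_2$, the estimate is recentred after every update, until $|l|\le\rho_1$. At all other times, (2) runs alone.

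### 3.4. *Convergence*

We use three assumptions.

- **(A1)** The tracked point is off the last axis: $a_n^*\times l_{n+1}^*\ne0$.
- **(A2)** The support of $\mu$ contains a grid $\Gamma=\Gamma_1\times\dots\times\Gamma_n$, where each $\Gamma_k$ consists of five angles that are distinct modulo $2\pi$.
- **(A3)** The true axes are not all parallel, or $\sigma>0$.

Without (A1), the last axis cannot be identified. Assumption (A2) holds for every density, however narrow the joint ranges. Indeed, by Lebesgue's density theorem, a set of positive measure contains a scaled and translated copy of any finite set. It also allows finite training sets.

#### 3.4.1. *Single joint case*

The proof in [8] replaces the algorithm by the gradient flow of the mean error, keeps the offset $v=l_2$ fixed at its true value, and argues that there is only one local minimum. This last claim is incorrect. A relative sign between two projections is lost in passing from (A.15) to (A.16) of that paper. The claim becomes true, without symmetry or a variance bound, when the offset is learned.

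**Proposition 1.** *Let $n=1$, and let the support of $\mu$ contain at least three angles.*

*(a) Suppose that only $l_1$ and $a_1$ are adapted. If the fixed offset $v$ is a unit vector close enough to $a_1^*$, but different from it, then the mean error has a nondegenerate local minimum with positive error.*

*(b) If the offset is also adapted and (A1) holds, then every local minimum of $E$ is a correct estimate.*

#### 3.4.2. *Multi-segment case*

Part (b) does not extend even to two joints.

**Proposition 2.** *Let $n=2$, let $a_1^*\perp a_2^*$, assume (A1), and let $\mu$ be uniform on the torus. Then $E$ has a local minimum with positive error.*

The averaged dynamics therefore cannot give global convergence. Our main result is that the constant step algorithm nevertheless has it.

**Theorem 1.** *Let $n\ge1$ and assume (A1)–(A3).*

*(a) For every $\rho>0$ there are $\epsilon_0,c>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ and every initial guess, the iterates of (2) almost surely either satisfy*
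$$p_m\to p_\infty\in Z,\qquad |p_m-p_\infty|=O(e^{-c\epsilon m}),\tag{4}$$
*or have $|l|>\rho$ for all sufficiently large $m$.*

*(b) Let $\rho_1$ be large enough, and let $\rho_2$ be large enough given $\rho_1$. Then there are $\epsilon_0,c>0$ such that, for every $0<\epsilon\le\epsilon_0$ and every initial guess, the rule with recentring satisfies (4) almost surely. Almost surely, only finitely many recentrings occur.*

The thresholds and the constants $\epsilon_0,c$ may depend on $p^*$, $\mu$ and $\sigma$, but not on the initial guess. The constant implied in (4) is random. The theorem is proved in Appendix A, and the propositions in Appendix B.

## 4. Discussion

Theorem 1 and Proposition 2 are compatible because, at a spurious minimum, the updates cancel only on average. Individual observations keep moving the estimate. We show that some finite sequence of observations always leads close to $Z$, where all updates vanish.

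Assumption (A3) is exactly what this steering property requires. Suppose that $\sigma=0$ and that all true axes are parallel to a unit vector $u$. Consider the estimates with
$$a_i=-a_i^*\ \text{ for all } i,\qquad l_i\perp u\ \text{ for } i\ge2,\qquad l_1\cdot u=T^*\cdot u,$$
where the last quantity does not depend on the posture. At such an estimate the error is perpendicular to $u$, while tilting an axis moves the prediction along $u$ to first order. This set is therefore invariant under the gradient flow of every $E^\theta$, and it misses $Z$. Thus Lemma 3 below fails for every planar chain when $\sigma=0$. For a single joint with $\sigma=0$, our only positive result is Proposition 1(b).

The theorem has other limits. The rate in (4) is asymptotic, and we give no useful bound on the waiting time before it applies, which may be very long. The bound $\epsilon_0$ is not explicit, and additive measurement noise is not covered. Finally, we do not know whether recentring is really needed.

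## 5. Conclusion

With exact data, a small constant step and a tracked point off the last axis, online gradient learning with recentring recovers the body schema of any non-planar chain almost surely. This holds from any initial guess and for any posture density. An arbitrarily small relative perturbation of the error extends the result to planar chains.

## Appendix A. Proof of Theorem 1

The letters $c,C$ denote positive constants that may change from line to line. We write $df(p)[Y]$ for the derivative of $f$ along a tangent vector $Y$. Gradient flows always run downhill.

A trigonometric polynomial of degree at most two in each angle that vanishes on $\Gamma$ vanishes identically, as one sees one variable at a time. This applies to $\theta\mapsto dE^\theta(p)[Y]$.

Define vector fields $X_{\theta,\xi}$ on $P$ by
$$\langle X_{\theta,\xi}(p),Y\rangle=\langle e+\sigma|e|\xi,\ dT_p(\theta)[Y]\rangle .$$
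Thus $X_{\theta,0}=-\nabla E^\theta$. These fields are locally Lipschitz. Their flows are complete, because their link components are $O(1+|l|)$. Uniformly on compact sets, for small $\epsilon$, one step of (2) is
$$p\mapsto p+\epsilon X_{\theta,\xi}(p)+O(\epsilon^2|e|^2).\tag{A.1}$$

Call a nonempty closed set $K\subset P$ *invariant* if it is forward invariant under all $X_{\theta,\xi}$ with $\theta\in\Gamma$ and $|\xi|\le1$. The core of the proof is that every invariant set meets $Z$.

We use two classical facts.

- **Nagumo's theorem** [15]. A closed set $K$ is forward invariant under a locally Lipschitz field $Y$ if $\mathrm{dist}(q+\eta Y(q),K)=o(\eta)$ as $\eta\downarrow0$ for every $q\in K$.
- **Łojasiewicz's inequality** [11]. Near any point $q$, a real analytic function $\varphi$ satisfies $|\nabla\varphi|\ge c|\varphi-\varphi(q)|^\alpha$ for some $\alpha\in(0,1)$.

### A.1. *Coordinates at a reference posture*

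Fix $\theta^0\in\Gamma$. Let $G_0=I$ and $G_k=R_{a_1}^{\theta^0_1}\cdots R_{a_k}^{\theta^0_k}$. In this posture, joint $k$ has direction $\omega_k=G_{k-1}a_k$ and centre $o_k=\sum_{i\le k}G_{i-1}l_i$, and the end-effector is at $x=o_{n+1}$. Write
$$x-o_k=r_k+h_k\omega_k,\qquad r_k\perp\omega_k .$$
Let $N=\{(\omega,r):|\omega|=1,\ r\perp\omega\}$. The map $p\mapsto(x,(\omega_k,r_k)_k,h)$ is a diffeomorphism from $P$ onto $\mathbb R^3\times N^n\times\mathbb R^n$. With $o_0=0$, its inverse is given by
$$G_k=R_{\omega_k}^{\theta_k^0}G_{k-1},\qquad a_k=G_{k-1}^T\omega_k,\qquad l_k=G_{k-1}^T(o_k-o_{k-1}).$$
The links are linear in $(x,r,h)$, with coefficients smooth in the $\omega_k$. Hence the derivative of the inverse has norm at most $C(1+|p|)$. Changing $h$ is the slide (3).

Let $S_k^t$ be the rotation by $t$ about the oriented line through $x-r_k$ with direction $\omega_k$. Induction on (1) gives the product of exponentials formula [3]:
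$$T_p\big(\theta^0+(t_1,\dots,t_n)\big)=S_1^{t_1}\circ\dots\circ S_n^{t_n}(x).\tag{A.2}$$

We choose $\theta^0$ so that every $r_k^*\ne0$. This is possible because $|r_k^*|$ depends only on $\theta^0_{k+1},\dots,\theta^0_n$, and $r_n^*\neq 0$ by (A1). If $r_{k+1}^*\ne0$, then varying $\theta_{k+1}^0$ moves the end-effector on a circle, which meets axis $k$ at most twice. So the angles can be chosen in decreasing order of index.

Let $\theta^k(t)$ be the posture $\theta^0$ with $t$ added to its $k$th angle. These postures form *ray $k$*. On it,
$$T_p(\theta^k(t))=x+D_t(\omega_k,r_k),\qquad D_t(\omega,r)=(R_\omega^t-I)r .$$
Put $d_k(t)=D_t(\omega_k^*,r_k^*)$. For distinct nonzero $t$ modulo $2\pi$, these vectors are chords from one point of a circle to distinct other points. They are therefore nonzero and pairwise non-parallel.

**Lemma 1.** *Let $t,t'$ be distinct and nonzero modulo $2\pi$.*

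*(i) The map $D_t:N\to\mathbb R^3$ is proper. Its differential is onto where $r\neq0$, and has image $\omega^\perp$ where $r=0$.*

*(ii) The set $\{D_t=d_k(t)\}$ is the circle obtained by rotating $(\omega_k^*,r_k^*)$ through an angle $\tau$ about $d_k(t)$.*

*(iii) On this circle, $\frac12|D_{t'}-d_k(t')|^2=\kappa(1-\cos\tau)$ with $\kappa>0$, and $\partial_\tau D_{t'}\neq0$.*

*Proof.* We have $|D_t|=2|\sin(t/2)|\,|r|$, and $R^t_\omega-I$ is invertible on $\omega^\perp$. This gives properness and the claim at $r=0$. The map $D_t$ commutes with rotations and with positive scalings of $r$. These act simply transitively on $\{r\ne0\}$ and transitively on $\mathbb R^3\setminus\{0\}$, which gives the rest of (i) and (ii). On the circle, $D_{t'}$ is $d_k(t')$ rotated by $\tau$ about the non-parallel vector $d_k(t)$. This gives (iii). ∎

### A.2. *Pinning*

A *pin set* $\Theta\subset\Gamma$ consists of $\theta^0$ and at most two further postures on each ray. Let
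$$E_\Theta=\sum_{\theta\in\Theta}E^\theta,\qquad M_\Theta=\{E_\Theta=0\}.$$
By Lemma 1, $M_\Theta$ is a closed product submanifold. On it $x=x^*$ and $h$ is free. Its $k$th factor is $N$, a circle, or the point $(\omega_k^*,r_k^*)$, according as ray $k$ carries zero, one or two further postures. If every ray carries two, then $M_\Theta=Z$.

Lemma 1 also shows that, at a point of $M_\Theta$, the common kernel of the maps $dT_p(\theta)$, $\theta\in\Theta$, is the tangent space of $M_\Theta$. So the Hessian of $E_\Theta$ is positive definite in the normal directions.

**Lemma 2.** *Let $K$ be invariant and let $\Theta$ be a pin set.*

*(i) Near $M_\Theta$, the gradient flow of $E_\Theta$ converges to a point of $M_\Theta$. The limit map $\Phi$ is $C^1$ and sends points of $K$ into $K$. At points of $M_\Theta$, its derivative is the orthogonal projection $\Pi$ onto the tangent space.*

*(ii) If $\theta\in\Gamma$ lies on a ray, the gradient flow of the restriction $E^\theta|_{M_\Theta}$ preserves $K\cap M_\Theta$, and each of its trajectories converges to a critical point.*

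*Proof.* (i) Differentiability of limit maps is classical [5]; we recall the argument. Near a point of $M_\Theta$, both $E_\Theta$ and $|\nabla E_\Theta|^2$ are comparable to the squared distance from $M_\Theta$. Trajectories that start close enough therefore stay close and converge at a uniform exponential rate.

In a chart, the derivative $J_t$ of the time $t$ map at $q$ solves $\dot J=(A+O(e^{-ct}))J$, where $A$ is the linearized field at $\Phi(q)$. The operator $A$ is self-adjoint for the metric at that point. Its kernel is the tangent space, and its other eigenvalues are at most $-c$. By variation of constants and Gronwall's inequality, $J_t$ is bounded and
$$J_t=\Pi J_s+O(e^{-cs})\qquad(t\ge2s).$$
Thus $J_t$ converges uniformly, and $\Phi$ is $C^1$. On $M_\Theta$ we have $J_t=e^{tA}\to\Pi$.

Composing the flows of the $-\nabla E^\theta$, $\theta\in\Theta$, each for a time $\eta$, sends $q\in K$ to $q-\eta\nabla E_\Theta(q)+o(\eta)\in K$. By Nagumo's theorem the gradient flow of $E_\Theta$ preserves $K$. Since $K$ is closed, so does $\Phi$.

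(ii) Start at $q\in K\cap M_\Theta$, follow $-\nabla E^\theta$ for a time $\eta$, and apply $\Phi$. The result is
$$q-\eta\,\Pi\nabla E^\theta(q)+o(\eta)\in K\cap M_\Theta,$$
so Nagumo's theorem gives the invariance.

For convergence, let $\theta=\theta^k(t)$. On $M_\Theta$, the function $E^\theta$ equals $\varphi=\frac12|D_t-d_k(t)|^2$. This is an analytic function on the $k$th factor, with compact sublevel sets. A trajectory exists for all times, because its length up to time $s$ is at most $(s\,\varphi(p(0)))^{1/2}$. Let $\varphi_\infty$ be the limit of $\varphi$ along it. If this value is attained, the trajectory is stationary from then on.

Otherwise, Łojasiewicz's inequality and compactness show that the gradient of $\varphi$ on its factor eventually has norm at least $c(\varphi-\varphi_\infty)^\alpha$. A unit tangent vector of that factor corresponds to a tangent vector of $M_\Theta$ of norm at most $C(1+|p|)$. Hence $|\dot p|\ge c(\varphi-\varphi_\infty)^\alpha/(1+|p|)$. Since $\dot\varphi=-|\dot p|^2$, we obtain
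$$-\frac{d}{ds}(\varphi-\varphi_\infty)^{1-\alpha}\ge\frac{c\,|\dot p|}{1+|p|}.$$
The right side is thus integrable. It follows first that $\log(1+|p|)$ is bounded, and then that the trajectory has finite length. Its limit is a critical point. ∎

### A.3. *Steering*

**Lemma 3.** *Under (A1)–(A3), every invariant set $K$ meets $Z$.*

*Proof.* Let $I_k$ be the set of the four nonzero increments $t$ with $\theta^k(t)\in\Gamma$. The $\omega_k^*$ are all parallel exactly when the $a_k^*$ are. If they are not, fix for each $k$ an index $j(k)$ such that $\omega^*_{j(k)}$ is not parallel to $\omega_k^*$. Call $t\in I_k$ *good* if $d_k(t)$ is not parallel to $\omega^*_{j(k)}$. At least three increments are good. If all axes are parallel, call every increment good.

*Step 1: one good posture can be pinned on every ray.* The $l_1$ component of the gradient shows that $|\nabla E^{\theta^0}|^2\ge2E^{\theta^0}$. The gradient flow of $E^{\theta^0}$ thus has finite length and converges to a zero. So $K$ meets $M_{\{\theta^0\}}$.

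Suppose that $K$ meets $M_\Theta$ and that $\Theta$ has no further posture on ray $k$. Take two good increments $t,t'\in I_k$ and apply Lemma 2(ii) to $\theta^k(t)$. By Lemma 1(i), the limit either satisfies $D_t=d_k(t)$, or has $r_k=0$ and $\omega_k\parallel d_k(t)$. In the first case we add $\theta^k(t)$ to $\Theta$.

In the second case, the limit is not critical for $\theta^k(t')$, because $d_k(t')$ is not parallel to $d_k(t)$. Its error at that posture is $\frac12|d_k(t')|^2$, which is the only positive critical value. The flow for $\theta^k(t')$ therefore converges to a zero, and we add $\theta^k(t')$ to $\Theta$.

Repeating this gives a pin set with one good increment $t_k$ on each ray and with $K\cap M_\Theta\neq\emptyset$.

*Step 2: the remaining joints are reversed.* Enlarge $\Theta$ to a maximal pin set with $K\cap M_\Theta\ne\emptyset$. Let $F$ be the set of rays that still carry only one further posture. If $F$ is empty, then $M_\Theta=Z$ and we are done. Assume that it is not. We will derive a contradiction.

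The coordinates on $M_\Theta$ are $h$ and the angles $\tau_k$, $k\in F$, of Lemma 1(ii). We claim that
$$\tau_k=\pi\quad\text{on }K\cap M_\Theta,\text{ for every }k\in F.\tag{A.3}$$
Otherwise, apply Lemma 2(ii) to a second posture on ray $k$, starting from a point with $\tau_k\neq\pi$. The error is $\kappa(1-\cos\tau_k)$ and starts below its maximum, so it converges to zero. This contradicts maximality.

*Step 3: a normal vector to $K$.* Fix $p\in K\cap M_\Theta$ and $k\in F$. By (A.3) and Lemma 2(i), the $C^1$ functions $\tau_i\circ\Phi$, $i\in F$, are constant on $K$ near $p$. Their gradients at $p$ are the gradients of the $\tau_i$ on $M_\Theta$. These form a basis of the orthogonal complement of the $h$ directions in the tangent space of $M_\Theta$.

Some linear combination $\psi$ of these functions therefore has $\nabla\psi(p)=\partial_{\tau_k}$ plus an $h$ direction. Put $\nu=\nabla\psi$, a continuous field near $p$. The flows preserve $K$, and $\psi$ is constant on $K$ near $p$. Hence
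$$\langle\nu(q),X_{\theta,\xi}(q)\rangle=0\qquad(q\in K\text{ near }p,\ \theta\in\Gamma,\ |\xi|\le1).\tag{A.4}$$

If $\sigma>0$, varying $\xi$ gives $|e|\,dT_p(\theta)[\nu(p)]=0$. At a second posture on ray $k$, both factors are nonzero by Lemma 1(iii). This settles the case $\sigma>0$.

From now on the true axes are not all parallel. Taking $\xi=0$ in (A.4), and extending from the grid, we get
$$dE^\theta(q)[\nu(q)]=0\qquad(q\in K\text{ near }p,\ \text{all }\theta).\tag{A.5}$$

Place the origin at the midpoint of the chord from $x^*$ to $x^*+d_k(t_k)$. Choose a right-handed orthonormal frame with $u_1$ along this chord and $u_3=\omega_k^*$. Write points as $(\zeta,z)\in\mathbb C\times\mathbb R$. The true axis $k$ passes through $(i\gamma,0)$ for some real $\gamma$.

On $M_\Theta$, the rotation $S_k^t$ is the true one conjugated by the rotation of angle $\tau_k$ about the first coordinate axis. At $p$ we therefore have
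$$S_k^{*t}(\zeta,z)=\big(i\gamma+e^{it}(\zeta-i\gamma),\,z\big),\qquad S_k^{t}(\zeta,z)=\big(-i\gamma+e^{-it}(\zeta+i\gamma),\,z\big).$$
Extend $\nu(p)$ to a smooth field $W$ with components $\delta\omega_k=u_1\times\omega_k$ and $\delta r_k=u_1\times r_k$, constant $h$ components, and no others.

*Step 4: every true axis after $k$ is parallel to axis $k$.* Let $j>k$. Add $t$ to angle $k$ and $s$ to angle $j$ of $\theta^0$. Put $(\zeta,z)=S_j^s(x^*)$ and $(\zeta^*,z^*)=S_j^{*s}(x^*)$. By (A.2), the predicted and true positions are
$$(f,z)=S_k^t(\zeta,z),\qquad (f^*,z^*)=S_k^{*t}(\zeta^*,z^*).$$
Since $u_1\times(\zeta,z)=(-iz,\operatorname{Im}\zeta)$, differentiating the conjugation gives
$$dT_p[W]=\big(iz(e^{-it}-1),\ \operatorname{Im}(f-\zeta)\big).$$
At $q=p$, equation (A.5) thus reads
$$\operatorname{Re}\big[\,\overline{(f-f^*)}\;iz(e^{-it}-1)\big]+(z-z^*)\operatorname{Im}(f-\zeta)=0\qquad\text{for all }s,t.$$

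The only term of frequency two in $t$ is $\operatorname{Re}\big[-iz\,\overline{(\zeta^*-i\gamma)}\,e^{-2it}\big]$. For small $s$, both $\zeta^*-i\gamma$ and $\zeta+i\gamma$ are nonzero, since they have modulus $|r_k^*|$ at $s=0$. So $z=0$ for small $s$.

What remains is $z^*\operatorname{Im}(f-\zeta)=0$. The second factor is not constant in $t$, so $z^*=0$ for small $s$. The true circle of joint $j$ has positive radius and is therefore horizontal. Hence $\omega_j^*\parallel\omega_k^*$. This conclusion holds for every $k\in F$ and every $j>k$.

*Step 5: an earlier non-parallel joint gives a contradiction.* Let $j=j(k)$. By Step 4, $j<k$. Also $j\notin F$, since otherwise Step 4 applied to $j$ would give $\omega_k^*\parallel\omega_j^*$. So $(\omega_j,r_j)=(\omega_j^*,r_j^*)$ at $p$.

Let $\mathcal L$ be the finite-dimensional space of functions $\theta\mapsto dE^\theta(p)[Y]$, where $Y$ ranges over the tangent space of $P$ at $p$. Fix $\theta'\in\Gamma$ and put $X=-\nabla E^{\theta'}(p)$. Let $H_X(\theta)$ be the derivative of $q\mapsto dE^\theta(q)[W(q)]$ at $p$ along $X$. We first show that
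$$H_X\in\mathcal L.\tag{A.6}$$

Let $q_\eta\in K$ be the gradient flow of $E^{\theta'}$ from $p$. In a chart, write $\nu(q_\eta)=W(q_\eta)+w_\eta$, where $w_\eta\to0$. By (A.5),
$$0=\eta H_X(\theta)+dE^\theta(p)[w_\eta]+o(\eta),$$
uniformly in $\theta$. Dividing by $\eta$ shows that $H_X$ lies in the closure of $\mathcal L$, which is $\mathcal L$. This proves (A.6).

We now evaluate these functions at the postures obtained by adding $s$ to angle $j$ and $t$ to angle $k$. By (A.2),
$$E^\theta=\tfrac12|U(s)g(t)-g^*(t)|^2,\qquad U(s)=(S_j^{*s})^{-1}S_j^s,\qquad g(t)=S_k^t(x).$$
The field $W$ does not change $U$. At $p$, the motion $U(s)$ is the identity, and in the frame $u_1,u_2,u_3$,
$$g^*=(g_1,g_2,0),\qquad g=(g_1,-g_2,0),\qquad dg[W]=(0,0,-g_2).$$
The functions $1,g_1(t),g_2(t)$ are linearly independent, because a circle is not contained in a line.

The derivative of $U(s)$ along a tangent vector $Y$ is an infinitesimal rigid motion $y\mapsto\Omega^Y(s)\times y+V^Y(s)$, which vanishes at $s=0$. Define $\beta_Y\perp\omega_j^*$ by $d\omega_j[Y]=\beta_Y\times\omega_j^*$. The linear map $Y\mapsto\beta_Y$ is onto $(\omega_j^*)^\perp$, and
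$$\Omega^Y(s)=(R_{\omega_j^*}^{-s}-I)\beta_Y .$$
If $\beta_Y\ne0$, these vectors span $(\omega_j^*)^\perp$. Now $u_3$ is not parallel to $\omega_j^*$ by the choice of $j$, and $u_1$ is not parallel to $\omega_j^*$ because $t_k$ is good. Therefore
$$\Omega^Y_1\equiv0\ \text{ or }\ \Omega^Y_3\equiv0\quad\Longrightarrow\quad\beta_Y=0.\tag{A.7}$$

Write $\simeq$ for equality up to a function of $t$ alone. Differentiation gives
$$dE^\theta(p)[Y]\simeq\langle g-g^*,\Omega^Y\times g+V^Y\rangle=-2g_2\,(\Omega_3^Yg_1+V_2^Y),\tag{A.8}$$
and
$$\begin{aligned}H_X&\simeq\langle\Omega^X\times g+V^X,\,dg[W]\rangle+\langle g-g^*,\,\Omega^X\times dg[W]\rangle\\&=g_2\,(-\Omega_1^Xg_2+\Omega_2^Xg_1-V_3^X).\end{aligned}\tag{A.9}$$

By (A.6), $H_X=dE^\theta(p)[Y]$ for some $Y$. Subtracting the values at $s=0$ removes the functions of $t$ alone, so the right sides of (A.8) and (A.9) are equal. Divide by $g_2$ and compare the coefficients of $g_2$. This yields $\Omega_1^X\equiv0$, and so $\beta_X=0$ by (A.7). Thus $\beta$ vanishes on every gradient $\nabla E^{\theta'}(p)$, $\theta'\in\Gamma$.

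Finally, let $Y$ be orthogonal to all these gradients. Then $dE^\theta(p)[Y]=0$ on $\Gamma$, hence for all $\theta$. By (A.8), $\Omega_3^Y\equiv0$, and so $\beta_Y=0$. The map $\beta$ thus vanishes on a subspace and on its orthogonal complement. This contradicts its surjectivity. ∎

### A.4. *Capture*

The next lemma is a standard local argument, in the manner of [1, 6, 17].

**Lemma 4.** *Each $z\in Z$ has an open neighbourhood $O_z$ and constants $\epsilon_z,c_z>0$ with the following property. For $0<\epsilon\le\epsilon_z$, a run of (2) started in $O_z$ has probability at least $1/2$ of staying within distance $1$ of $z$ and satisfying (4) with $c=c_z$.*

*Proof.* At a point $p\in Z$, the Hessian of $E$ is $Y\mapsto\int|dT_p(\theta)[Y]|^2d\mu$. If it vanishes on $Y$, then $dT_p(\theta)[Y]=0$ on $\Gamma$, so $Y$ is tangent to $Z$ by Section A.2. Hence there is a ball $B$ about $z$, of radius at most $1$, on which $E$ and $|\nabla E|^2$ are comparable to $\mathrm{dist}(\cdot,Z)^2$, and $|e|^2\le CE$ for every posture.

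The mean of $X_{\theta,\xi}$ is $-\nabla E$. By (A.1) and Taylor's formula, for small $\epsilon$, a step from $p\in B$ to $p'$ satisfies
$$\mathbb E\,E(p')\le E(p)-\epsilon|\nabla E(p)|^2+C\epsilon^2E(p)\le(1-c\epsilon)E(p),\qquad |p'-p|\le C\epsilon\sqrt{E(p)}.$$

Let $y_m=E(p_m)$ if $p_0,\dots,p_m\in B$, and $y_m=0$ otherwise. Then $\mathbb E\sqrt{y_m}\le(1-c\epsilon)^{m/2}\sqrt{E(p_0)}$. The expected length of the path, up to and including its first exit from $B$, is at most
$$C\epsilon\sum_m\mathbb E\sqrt{y_m}\le C'\sqrt{E(p_0)},$$
with $C'$ independent of $\epsilon$. By Markov's inequality, the exit probability is at most $1/2$ when $p_0$ is close enough to $z$.

Moreover, $\sum_m e^{c\epsilon m/4}\sqrt{y_m}$ has finite mean, so it is almost surely finite. If there is no exit, then $E(p_m)\to0$ and the length of the path after step $m$ is $O(e^{-c\epsilon m/4})$. ∎

**Lemma 5.** *For every compact $Q\subset P$ there are $\rho_Q,\epsilon_Q,c_Q>0$ with the following property. For each $0<\epsilon\le\epsilon_Q$ there is $\delta>0$ such that a run of (2) started anywhere in $Q$ has probability at least $\delta$ of keeping $|l|\le\rho_Q$ and satisfying (4) with $c=c_Q$.*

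*Proof.* Let $p\in Q$. Consider the points reachable from $p$ by finitely many forward flows of the fields $X_{\theta,\xi}$, with $\theta\in\Gamma$ and $|\xi|\le1$. Their closure is invariant, so by Lemma 3 it contains some $z\in Z$. A finite concatenation of flows therefore leads from $p$ into $O_z$.

By (A.1), repeated updates with a fixed input $(\theta,\xi)$ form a consistent Euler scheme for $X_{\theta,\xi}$. Hence $p$ has a compact neighbourhood $Q_p$ such that, for every small enough $\epsilon$, one finite sequence of inputs carries all of $Q_p$ into $O_z$, staying within distance $1$ of the continuous path.

For fixed $\epsilon$, continuity and compactness show that all sufficiently close input sequences do the same, within distance $2$. These sequences have positive probability, since each input lies in the support of its distribution. Now apply Lemma 4, and cover $Q$ by finitely many of the $Q_p$. ∎

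### A.5. *End of the proof*

*Part (a).* Apply Lemma 5 to $Q=\{|l|\le\rho\}$, and let $\mathcal A$ be the event (4) with $c=c_Q$. By the Markov property,
$$\mathbb P(\mathcal A\mid p_0,\dots,p_m)\ge\delta\qquad\text{whenever }p_m\in Q.$$
By Lévy's zero-one law, the left side converges almost surely to the indicator of $\mathcal A$. So $\mathcal A$ holds almost surely on the event that $Q$ is visited infinitely often. This is (a).

*Part (b).* We first show that each recentring period ends. A recentred estimate has $|l|$ no larger than the equivalent estimate with $h=0$. Hence
$$|l|^2\le C\Big(|x|^2+\sum_k|r_k|^2\Big)\le C'\max_\theta|T_p(\theta)|^2\le C_0\int|T_p|^2d\mu .$$
The second inequality uses $|D_t|=2|\sin(t/2)|\,|r|$. The third is the equivalence of norms on the trigonometric polynomials of degree at most one in each angle. By (A2), the $L^2(\mu)$ seminorm is a norm on that space.

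Write $T_p(\theta)=Al$, where $A=[\,I,\ R_{a_1}^{\theta_1},\ R_{a_1}^{\theta_1}R_{a_2}^{\theta_2},\ \dots]$. Then $AA^T=(n+1)I$, and the updated links are $l'=l+\epsilon A^T\tilde e$. We also have $2\langle T_p,e\rangle=|T^*|^2-|T_p|^2-|e|^2$. If $\epsilon(n+1)(1+\sigma^2)\le1$, it follows that
$$\mathbb E|l'|^2\le|l|^2+\epsilon\int\big(|T^*|^2-|T_p|^2\big)\,d\mu .$$
Recentring can only decrease $|l'|$.

Take $\rho_1^2\ge C_0\big(1+\int|T^*|^2d\mu\big)$. From a recentred estimate with $|l|>\rho_1$, the expected value of $|l|^2$ then drops by at least $\epsilon$ in one step. Since $|l|^2\ge0$, optional stopping shows that each recentring period has finite expected duration.

Each period ends in $Q=\{|l|\le\rho_1\}$. Take $\rho_2>\max(\rho_1,\rho_Q)$ and $\epsilon\le\epsilon_Q$. By Lemma 5, after each period there is a conditional probability of at least $\delta$ that no further period begins. The number of periods is thus almost surely finite.

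After the last period, or from the start if there is none, the estimate follows (2) alone and keeps $|l|\le\rho_2$. Apply part (a) with $\rho=\rho_2$, decreasing $\epsilon_0$ if necessary, to the initial run and to the run started at the end of each period. This shows that (4) holds almost surely. ∎

## Appendix B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We write $a=a_1$.

(a) First take $v=a^*$. The true position is then constant, and
$$2E=\big|l_1+\mathbb E R_a^\theta v-l_1^*-v\big|^2+\big(\mathrm{var}(\sin\theta)+\mathrm{var}(\cos\theta)\big)\,|a\times v|^2 .$$
This has a nondegenerate minimum at $(a,l_1)=(-a^*,l_1^*)$. By the implicit function theorem, a nondegenerate local minimum with $a$ near $-a^*$ persists when $v$ is moved slightly. If $v$ is not parallel to $a^*$, zero error at three angles forces $a=a^*$ by Lemma 1. So this minimum has positive error.

(b) Use the coordinates of Section A.1 with $\theta^0=0$, so that
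$$T_p(\theta)=x-r+\sin\theta\,a\times r+\cos\theta\,r .$$
Write $[\,a\times r,\ r\,]=\varrho O$, where $\varrho=|r|$ and $O$ is a $3\times2$ matrix with orthonormal columns. Such matrices $O$ are identified with elements of $SO(3)$. Each determines $a$, and $-O$ determines the same $a$.

Let $\Sigma$ be the covariance matrix of $(\sin\theta,\cos\theta)$. It is positive definite, because three points of a circle are not collinear. At a local minimum, $x$ is optimal, and the optimal $x$ depends continuously on $(a,r)$. Eliminating it leaves a local minimum of
$$2E=(\varrho^2+\varrho^{*2})\operatorname{tr}\Sigma-2\varrho\varrho^*\Lambda(O),\qquad\Lambda(O)=\operatorname{tr}(O\Sigma O^{*T}).$$

Suppose that $\varrho=0$. Then $\Lambda\le0$ for all $O$ whose axis is near $a$. This set is open and symmetric under $O\mapsto-O$, so $\Lambda$ vanishes on it. That is impossible, since $\Lambda$ is analytic on $SO(3)$ and $\Lambda(O^*)>0$.

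So $\varrho>0$, and $O$ is a local maximum of $\Lambda$. In unit quaternions $\Lambda$ is a quadratic form, as in [10], and a local maximum of a quadratic form on a sphere is global. The identity
$$2\operatorname{tr}\Sigma-2\Lambda(O)=\operatorname{tr}\big((O-O^*)\Sigma(O-O^*)^T\big)$$
then gives $O=O^*$. It follows that $\varrho=\varrho^*$ and $x=x^*$. ∎

*Proof of Proposition 2.* Write $R_i=R_{a_i}^{\theta_i}$ and $\tilde R_i=R_i-a_ia_i^T$, which has mean zero. Put $w_2=l_3$, $w_1=l_2+a_2a_2^Tw_2$ and $w_0=l_1+a_1a_1^Tw_1$. These vectors can be chosen freely, and
$$T_p=w_0+\tilde R_1w_1+R_1\tilde R_2w_2 .$$
The three terms lie in mutually orthogonal subspaces of $L^2(\mu)$ that do not depend on $p$. Let $r_i$ be the part of $w_i$ perpendicular to $a_i$, let $\varrho_i=|r_i|$, and put $b=(1+a_1\cdot a_1^*)/2$. For any constant matrix $M$,
$$\mathbb E\langle\tilde R_iw_i,M\tilde R_i^*w_i^*\rangle=\tfrac12\big(\langle r_i,Mr_i^*\rangle+\langle a_i\times r_i,\,M(a_i^*\times r_i^*)\rangle\big).\tag{B.1}$$

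Take $i=1$ and $M=I$, and let $u$ be a unit vector perpendicular to $a_1$ and $a_1^*$. By (B.1), the matrix $B=\mathbb E\,\tilde R_1^T\tilde R_1^*$ sends $u$ to $bu$, sends $a_1^*\times u$ to $b\,a_1\times u$, and annihilates $a_1^*$. So
$$M=\mathbb E\,R_1^TR_1^*=(2b-1)\,a_1a_1^{*T}+B$$
has singular values $|2b-1|,b,b$. For $b\le1/3$, the two largest sum to $1-b$. By von Neumann's trace inequality, (B.1) with $i=2$ and this $M$ is at most $\frac12(1-b)\varrho_2\varrho_2^*$. Hence, for $b\le1/3$,
$$\begin{aligned}2E&\ge\varrho_1^2+\varrho_1^{*2}-2b\varrho_1\varrho_1^*+\varrho_2^2+\varrho_2^{*2}-(1-b)\varrho_2\varrho_2^*\\&\ge\varrho_1^{*2}(1-b^2)+\varrho_2^{*2}\big(1-\tfrac14(1-b)^2\big).\end{aligned}$$

By (A1), $\varrho_2^*>0$, so the last expression has positive derivative at $b=0$. Thus $2E\ge\varrho_1^{*2}+\frac34\varrho_2^{*2}>0$ whenever $a_1$ is near $-a_1^*$.

Equality holds at $a_1=-a_1^*$, $a_2=a_2^*$, $w_0=w_0^*$, $w_1=0$, $w_2=w_2^*/2$. Indeed, there $M=a_1^*a_1^{*T}$, and (B.1) with $i=2$ equals $\frac14\varrho_2^{*2}$ because $a_1^*\perp a_2^*$. This point is a local minimum with positive error. ∎
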